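# A DICHOTOMY FOR DESCENT CURVES IN SEMIALGEBRAIC SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit values at which Łojasiewicz's convergence theorem holds in set optimization with the set less order relation. The objective maps are continuous and semialgebraic with compact, possibly nonconvex values in $\mathbb R^m$, $m\ge2$, and the order cone is semialgebraic. Descent is measured by Jahn's vectorization. Steep descent curves with limit value $A$ have finite length in all such problems if and only if the cone is polyhedral and $A$ is a finite set of pairwise incomparable points. In every other case, each polynomial flow on a ball occurs as the limiting dynamics of the descent curves of some problem. For the natural cone in $\mathbb R^2$ and polynomial constraints, steepest descent can reproduce any such flow exactly, and its convergence is undecidable. The l-type and u-type relations are classified as well.

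**Keywords.** Łojasiewicz inequality; Set optimization; Steepest descent; Vectorization.

## 1. Introduction

The vectorization of Jahn [1] describes the set less order relation between nonconvex sets by approximation problems with parametric norms. It serves to carry results of vector optimization over to sets, and in [1] it leads to Karush-Kuhn-Tucker (KKT) conditions with Radon measures as multipliers. Where such conditions fail, one wants to move so that the set decreases. Descent methods for sets were proposed by Jahn [2, 3] and, for finite sets, by Bouza, Quintana and Tammer [4] (see [5] for recent work). The convergence theorem in [4] concerns cluster points. We ask whether descent actually arrives at a point.

In scalar optimization the answer is due to Łojasiewicz [6]: bounded gradient curves of an analytic function have finite length, even if its critical points are not isolated. This fails for $C^\infty$ functions [7], but it extends to definable functions [8], to numerical methods [9] and to nonsmooth descent curves [10]. Multiobjective steepest descent is studied in [11, 12], and [12] proves convergence of its trajectories for convex objectives. Daniilidis and Drusvyatskiy [13] extended the Łojasiewicz inequality to sets moving with one real parameter, with no order relation involved. We know of no corresponding theory for set optimization.

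We answer the question in terms of the limit value $A$, for continuous semialgebraic compact-valued maps and semialgebraic cones in $\mathbb R^m$, $m\geq 2$. A descent curve is called steep if it achieves a fixed fraction of the best possible rate of decrease. Theorem 4.2 shows that there are only two cases.

- If the cone is polyhedral and $A$ is a finite antichain, then a Łojasiewicz inequality holds, and every steep descent curve with limit value $A$ has finite length.
- Otherwise, every polynomial vector field on a ball is simulated by a problem with minimal value $A$. Its trajectories lift to steep descent curves, and *every* descent curve that approaches the solution set from outside is asymptotic to one of its trajectories.

Thus convergence can fail whenever $A$ is infinite or contains two comparable points, and it cannot be restored by following other descent directions. For two criteria and the natural cone, we obtain an exact simulation by steepest descent with polynomial data (Theorem 3.1). Example 4.1 gives a polynomial problem with at most six points in each set on which the method of [4] produces bounded nonconvergent iterates.

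The construction in Section 3 adapts the Tait-Kneser phenomenon that osculating Taylor polynomials of even degree are nested [14]. The idea of simulating arbitrary flows within a special class of systems appears, for instance, in [15]. The positive result adapts the proof of the Łojasiewicz inequality by resolution of singularities (compare [16]).

Section 2 fixes the notation and defines descent curves. Section 3 realizes polynomial flows. Section 4 proves the dichotomy and closes with the example.

## 2. Preliminaries

We work in the following setting.

**Assumption 2.1.** Let $m\ge2$, and let $C\subset\mathbb R^m$ be a pointed, closed, convex, semialgebraic cone with nonempty interior. Let $S\subset\mathbb R^n$ be nonempty, compact and semialgebraic. Let $F:S\rightrightarrows\mathbb R^m$ have a semialgebraic graph and nonempty compact values, and let it be continuous in the Hausdorff metric.

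We write $y\le y'$ for $y'-y\in C$, and $|\cdot|$ is the Euclidean norm. An *antichain* is a set of pairwise incomparable points. The l-type, u-type and set less relations are
$$A\preccurlyeq_l B:\Leftrightarrow B\subset A+C,\qquad A\preccurlyeq_u B:\Leftrightarrow A\subset B-C,$$
$$A\preccurlyeq_sB:\Leftrightarrow A\preccurlyeq_lB\text{ and }A\preccurlyeq_uB.$$
A point $\bar x\in S$ is a *minimal solution* of $\min_{x\in S}F(x)$ if $F(x)\preccurlyeq_sF(\bar x)$ implies $F(\bar x)\preccurlyeq_sF(x)$.

Fix $e\in\operatorname{int}C$. The Gerstewitz functional [17]
$$g(y):=\min\{t\in\mathbb R\mid y\le te\}$$
is continuous, sublinear and increasing. It satisfies $g(y+te)=g(y)+t$, $\{g\le0\}=-C$ and $\{g<0\}=-\operatorname{int}C$.

Choose $\hat y_l,\hat y_u$ with $F(S)\subset(\hat y_l+\operatorname{int}C)\cap(\hat y_u-\operatorname{int}C)$ and a linear functional $\ell$ that is positive on $C\setminus\{0\}$. Put $P:=\{p\in\operatorname{int}C\mid\ell(p)=1\}$. The norm $\|\cdot\|_p$ has the order interval $[-p,p]$ as its unit ball, so $\|y\|_p=\min\{\lambda\mid y\le\lambda p\}$ for $y\in C$. The vectorization of [1] consists of the functions
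$$\varphi_1(x)(p):=\min_{y\in F(x)}\|y-\hat y_l\|_p,\qquad\varphi_2(x)(p):=-\min_{y\in F(x)}\|y-\hat y_u\|_p.$$
They are continuous and semialgebraic on $S\times P$. If they are differentiable in $x$, the KKT conditions of [1] at a point $x\in\operatorname{int}S$ read
$$\int\nabla_x\varphi_1(x)\,d\mu_1+\int\nabla_x\varphi_2(x)\,d\mu_2=0.\tag{2.1}$$
Here $\mu_1,\mu_2$ are nonnegative Radon measures on a compact subset of $P$, not both zero.

We measure the progress from $x$ to $x'$ by
$$\Delta(x',x):=\inf_{p\in P,\ \nu\in\{1,2\}}\big(\varphi_\nu(x)(p)-\varphi_\nu(x')(p)\big)$$
or by
$$\delta(x',x):=\max\{t\mid F(x')+te\preccurlyeq_sF(x)\}.$$
Both quantities are superadditive; for instance, $\Delta(x'',x)\ge\Delta(x'',x')+\Delta(x',x)$.

**Lemma 2.1.** *Under Assumption 2.1, the conditions $F(x')\preccurlyeq_sF(x)$, $\Delta(x',x)\ge0$ and $\delta(x',x)\ge0$ are equivalent. There is a constant $c_0>0$ such that, whenever they hold,*
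$$\delta(x',x)/c_0\le\Delta(x',x)\le c_0\,\delta(x',x).$$

*Proof.* The set $P$ is bounded, and the vectors $p_y:=(y-\hat y_l)/\ell(y-\hat y_l)$, $y\in F(S)$, form a compact subset of $P$. Choose $c_0$ with $p\le c_0e$ for all $p\in P$ and $e\le c_0p_y$ for all $y\in F(S)$.

Let $t\ge0$ and $F(x)\subset F(x')+te+C$. If $y\in F(x)$ satisfies $y\le\hat y_l+\lambda p$, then some $y'\in F(x')$ satisfies $y'\le\hat y_l+(\lambda-t/c_0)p$. Hence $\varphi_1(x)-\varphi_1(x')\ge t/c_0$.

Conversely, let $\varphi_1(x)-\varphi_1(x')\ge t$ and $y\in F(x)$. Evaluation at $p_y$ gives $y'\in F(x')$ with $y'\le y-tp_y\le y-(t/c_0)e$.

The same argument with reversed signs relates $\varphi_2$ to $\preccurlyeq_u$. □

**Definition 2.1.** The *slope* of $F$ at $x$ is
$$\kappa(x):=\limsup_{x'\to x,\ x'\in S\setminus\{x\}}\frac{\max\{\Delta(x',x),0\}}{|x'-x|}\in[0,\infty],$$
with $\kappa(x):=0$ at isolated points.

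A *descent curve* is a locally absolutely continuous map $\gamma:[0,T)\to S$, $T\le\infty$, with $F(\gamma(t'))\preccurlyeq_sF(\gamma(t))$ for $t\le t'$. It is *steep* if $\kappa>0$ along $\gamma$ and, for some $\sigma>0$ and almost all $t$,
$$\liminf_{h\downarrow0}\frac{\Delta(\gamma(t+h),\gamma(t))}h\ge\sigma\,\kappa(\gamma(t))\,|\dot\gamma(t)|\tag{2.2}$$
(with $\infty\cdot0=0$). It is a *steepest descent curve* if one can take $\sigma=1$. It has the *limit value* $A$ if $F(\bar x)=A$ for some cluster point $\bar x$ of $\gamma(t)$ as $t\to T$.

Condition (2.2) is the analogue of the angle condition in [9]. By Lemma 2.1, steepness does not depend on the choice of $\hat y_l$, $\hat y_u$ and $\ell$.

We use the following standard facts on semialgebraic sets [18, 19].

- They are stable under first-order definitions and admit semialgebraic selections.
- They split into finitely many analytic submanifolds on which given semialgebraic maps are analytic.
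- Taking closures preserves dimension, and the fiber dimension formula holds.
- Every accumulation point is the endpoint of an analytic semialgebraic arc in the set.
- A positive semialgebraic function of small $\tau>0$ is monotone near $0$ and is bounded below there by a power of $\tau$.

We also need two consequences of resolution of singularities.

**Proposition 2.1** ([20, Thm. 0.1 and Cor. 4.9])**.**

*(a) Every compact semialgebraic set is the image of a compact real analytic manifold under an analytic map.*

*(b) Let $f$ be analytic on a compact real analytic manifold $\mathcal N$ and not identically zero on any component. Then there is a surjective analytic map from a compact real analytic manifold onto $\mathcal N$ under which $f$ pulls back, in suitable coordinates centered at any given point, to a monomial times a nonvanishing analytic function.*

## 3. Realization of Polynomial Flows

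We add one decision variable $\tau$ to a given flow.

**Assumption 3.1.** Let $V$ be a polynomial vector field on $\mathbb R^d$, let $Z\subset\mathbb R^d$ be a closed ball, and let $S:=Z\times[0,\tau_0]$ with $0<\tau_0\le1$. Write $x=(z,\tau)$ and $x'=(z',\tau')$, and put
$$X(x):=(V(z),-\tau).$$

**Definition 3.1.** A map $F$ on $S$ satisfying Assumption 2.1 *simulates $V$ at $A$* if the following hold.

(i) $F(z,0)=A\preccurlyeq_sF(x)$ for all $z\in Z$ and $x\in S$, and the set of minimal solutions is $Z\times\{0\}$.

(ii) Every trajectory of $X$ in $\operatorname{int}S$ is a steep descent curve.

(iii) For every descent curve $(z(t),\tau(t))$ with $\tau(t)>0$ and $\tau(t)\to0$, there is a solution $\zeta$ of $\zeta'=V(\zeta)$, defined for all large times, with
$$|z(t)-\zeta(-\ln\tau(t))|\to0.$$

By (iii), a descent curve that starts outside the solution set can reach it or converge to it only at a zero of $V$.

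Put $J:=2d$, and let $b_1,\dots,b_J$ be the unit coordinate vectors of $\mathbb R^d$ and their negatives. The next lemma is the algebraic core of the construction.

**Lemma 3.1.** *Let Assumption 3.1 hold, and let $N>4J$ be an integer. Put $\mathcal V:=V\cdot\nabla_z$ and $L:=N-u\partial_u-\mathcal V$. There is a polynomial $\eta(z,u)$ of degree at most $4J$ in $u$ such that*

*(a) $\eta\ge0$ on $Z\times\mathbb R$;*

*(b) $\nabla_z\eta(z,j)=b_j$ for $j=1,\dots,J$;*

*(c) $L\eta\ge0$ on $Z\times\mathbb R$, with equality exactly for $u\in\{1,\dots,J\}$.*

*Proof.* By Hermite interpolation there is a polynomial $\eta_1(z,u)$ of degree less than $3J$ in $u$ such that, for $j=1,\dots,J$,
$$\begin{aligned}\eta_1(z,j)&=b_j\cdot z,\\ j\,\partial_u\eta_1(z,j)&=(N-\mathcal V)\eta_1(z,j),\\ j\,\partial_u^2\eta_1(z,j)&=(N-1-\mathcal V)\partial_u\eta_1(z,j).\end{aligned}$$
The last two equations say that $L\eta_1$ and $\partial_uL\eta_1$ vanish at $u=j$. With $W(u):=\prod_{j=1}^J(u-j)$ we get $L\eta_1=W^2R$, where $R(z,u)$ is a polynomial of degree less than $J$ in $u$.

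Put $Q(u):=W(u)^2(1+u^2)^J$ and
$$\eta_0(u):=\int_0^1s^{N-1}Q(u/s)\,ds.$$
Since $N>4J$, this is a polynomial of degree $4J$, and it is positive on $\mathbb R$. Moreover,
$$L\eta_0=\int_0^1\partial_s\big(s^NQ(u/s)\big)\,ds=Q.$$
Let $\eta:=\eta_1+M\eta_0$. Then (b) holds and $L\eta=W^2\big(R+M(1+u^2)^J\big)$. By the degree bounds and the compactness of $Z$, (a) and (c) hold for large $M$. □

Fix a compactly supported $C^1$ field $\tilde V$ that equals $V$ near $Z$, and an integer $k\ge1+\sup\|D\tilde V\|$. Define
$$\psi(\tau):=\frac{\tau^{N+k}}{d(N+k)},\qquad H(x,\rho):=\tau^N\eta(z,\rho/\tau)+\psi(\tau).\tag{3.1}$$
The function $H$ is a polynomial. It is nonnegative on $S\times\mathbb R$ and vanishes for $\tau=0$. For $\tau>0$, Lemma 3.1 gives
$$X\cdot\nabla_xH(x,\rho)=-\tau^N(L\eta)(z,\rho/\tau)-\tau\psi'(\tau)\le-\tau\psi'(\tau),\tag{3.2}$$
with equality for $\rho=j\tau$, $j=1,\dots,J$. At these points $\nabla_zH=\tau^Nb_j$, and equality in (3.2) determines $\partial_\tau H$. Hence
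$$(\nabla_xH)(x,j\tau)=\big(\tau^Nb_j,\ \tau^{N-1}b_j\cdot V(z)+\psi'(\tau)\big).\tag{3.3}$$

The vector $b:=-\tau^kV/(d|X|^2)$ has $\ell_1$-norm at most $1$, because $2\tau|V|\le|X|^2$. It is therefore a convex combination of the $b_j$. Substituting $b$ for $b_j$ in (3.3), we find
$$\xi(x):=-\tau\psi'(\tau)\frac{X(x)}{|X(x)|^2}\in\operatorname{conv}\{(\nabla_xH)(x,j\tau)\mid j=1,\dots,J\}.\tag{3.4}$$

Thus all functions $H(\cdot,\rho)$ decrease along $X$, while $J$ of them, changing with $\tau$, leave almost no other direction of descent.

**Proposition 3.1.** *Let Assumptions 2.1 and 3.1 hold, and let $c_1,c_2>0$ have the following properties.*

*(A) If $\tau>0$ and $x'$ follows $x$ on a trajectory of $X$ in $S$, then*
$$\Delta(x',x)\ge c_1\big(\psi(\tau)-\psi(\tau')\big).$$

*(B) For every $x\in S$ with $\tau>0$ and all $x'$ near $x$ with $F(x')\preccurlyeq_sF(x)$,*
$$\Delta(x',x)\le c_2\big(H(x,j\tau)-H(x',j\tau)\big)\quad\text{for }j=1,\dots,J.$$

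*Then (ii) and (iii) of Definition 3.1 hold. If $c_1=c_2$, the steepest descent curves in $\operatorname{int}S$ are exactly the trajectories of $X$, up to nondecreasing, locally absolutely continuous changes of time.*

*Proof.* (a) Let $x\in\operatorname{int}S$. By (A), $\kappa(x)\ge c_1|\xi(x)|>0$. By (B) and (3.4),
$$\Delta(x',x)\le-c_2\,\xi(x)\cdot(x'-x)+o(|x'-x|)\tag{3.5}$$
whenever $\Delta(x',x)\ge0$. Hence $\kappa(x)\le c_2|\xi(x)|$, and by (A) the trajectories of $X$ satisfy (2.2) with $\sigma=c_1/c_2$. The same holds after a change of time.

If $c_1=c_2$ and $\gamma$ is a steepest descent curve, then (2.2) and (3.5) give $|\xi||\dot\gamma|\le-\xi\cdot\dot\gamma$ almost everywhere. So $\dot\gamma$ is a nonnegative multiple of $X(\gamma)$.

(b) Let $\gamma=(z,\tau)$ be a descent curve with $\tau>0$ and $\tau\to0$, and put $s:=-\ln\tau$. By (B), the vectors (3.3) have nonpositive inner product with $\dot\gamma$ almost everywhere. After division by $\tau^N$ this reads
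$$b_j\cdot(\dot z-V(z)\dot s)\le\tau^k\dot s/d\quad\text{for }j=1,\dots,J.$$
Consequently $\dot s\ge0$ and $|\dot z-V(z)\dot s|\le\exp(-ks)\,\dot s$.

Let $\Phi$ be the flow of $\tilde V$. Fix $t_1$ and put $s_1:=s(t_1)$. For almost all $t\ge t_1$,
$$\Big|\frac d{dt}\Phi_{s_1-s(t)}(z(t))\Big|\le\exp\big((k-1)(s-s_1)-ks\big)\,\dot s.$$
The right side has integral $\exp(-ks_1)$. Therefore $z^*:=\lim_{t\to T}\Phi_{-s(t)}(z(t))$ exists, and
$$|z(t_1)-\Phi_{s_1}(z^*)|\le\tau(t_1)^k.$$
For large $s$, the curve $\zeta(s):=\Phi_s(z^*)$ thus lies where $\tilde V=V$. This proves (iii). □

We now take $C=\mathbb R^2_+$, $\hat y_l=(0,0)$, $\hat y_u=(4,4)$, $\ell(p)=p_1+p_2$ and $\tau_0=1$. For $\varepsilon>0$, let $F(x)$ consist of all $y\in\mathbb R^2$ with
$$\begin{gathered}y_1\le3y_2,\qquad y_2\le3y_1,\qquad y_1+y_2\ge\tfrac12,\qquad y_1,y_2\le2+\varepsilon\psi(\tau),\\ y_1+y_2\ge1+\varepsilon H\Big(x,\ 2J\,\frac{y_1-y_2}{y_1+y_2}\Big).\end{gathered}\tag{3.6}$$
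After multiplication of the last constraint by $(y_1+y_2)^{4J}$, these are six polynomial inequalities in $(y,x)$.

**Theorem 3.1.** *Let Assumption 3.1 hold with $\tau_0=1$. For all sufficiently small $\varepsilon>0$, the map (3.6) has the following properties.*

*(a) For every $p\in P$, the functions $\varphi_1(\cdot)(p)$ and $\varphi_2(\cdot)(p)$ are polynomials.*

*(b) At $x\in\operatorname{int}S$, the element of least norm in the convex hull of all their gradients is $\varepsilon\xi(x)\ne0$. In particular, (2.1) fails at $x$.*

*(c) $F$ simulates $V$, and its steepest descent curves in $\operatorname{int}S$ are, up to a change of time, exactly the solutions of*
$$\dot z=V(z),\qquad\dot\tau=-\tau.$$

*Proof.* Let $P_0:=\{q\in P\mid\frac14\le q_1\le\frac34\}$ and
$$r(x,q):=1+\varepsilon H\big(x,2J(q_1-q_2)\big).$$
Choose $\varepsilon\le1$ so that $r\le2$ and $|dr/dq_1|\le1$ on $S\times P_0$. The ray through $q\in P_0$ meets $F(x)$ in the segment from $r(x,q)q$ to $(2+\varepsilon\psi(\tau))q/\max_iq_i$. These segments make up $F(x)$, so Assumption 2.1 holds.

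As $q_1$ grows, the first coordinate of $r(x,q)q$ increases and the second decreases. Hence $\max_ir(x,q)q_i/p_i$ is minimized at the point $\bar p\in P_0$ nearest to $p$. The set $F(x)$ also has the greatest element $(2+\varepsilon\psi(\tau))(1,1)$. Therefore
$$\varphi_1(x)(p)=r(x,\bar p)\max_i\frac{\bar p_i}{p_i},\qquad\varphi_2(x)(p)=\frac{\varepsilon\psi(\tau)-2}{\min_ip_i}.\tag{3.7}$$
This proves (a). It also gives (i) of Definition 3.1, since $H\ge\psi>0$ for $\tau>0$ and both vanish for $\tau=0$.

The factors $\max_i\bar p_i/p_i$ and $1/\min_ip_i$ are at least $1$. By (3.2),
$$X\cdot\nabla_x\varphi_\nu(x)(p)\le-\varepsilon\tau\psi'(\tau)\quad\text{for all }\nu\text{ and }p.$$
Thus (A) holds with $c_1=\varepsilon$, and every convex combination of the gradients has norm at least $\varepsilon|\xi(x)|$.

For each $j$ there is $p\in P_0$ with $2J(p_1-p_2)=j\tau$. For this $p$ we have $\varphi_1(\cdot)(p)=1+\varepsilon H(\cdot,j\tau)$. So (B) holds with $c_2=\varepsilon$, and (3.4) completes the proof of (b). Proposition 3.1 gives (c). □

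In particular, the $\omega$-limit set of any bounded trajectory of a polynomial vector field is the cluster set of a steepest descent curve. Periodic orbits and the limit sets of the Lorenz system are examples.

For the next result we use a theorem of Laczkovich [21]: it is undecidable whether a given element of the ring generated by $1$, $t$, $\sin t^j$ and $\sin(t\sin t^j)$, $j\ge1$, has a real zero. The transfer of such results to differential equations goes back to [22].

**Corollary 3.1.** *Consider problems (3.6) with rational coefficients, of arbitrary dimension and degree, together with a rational starting point whose steepest descent curve stays in $\operatorname{int}S$ as $\tau\to0$. No algorithm decides whether this curve converges.*

*Proof.* Let $G$ belong to the above ring and involve only indices $j\le j_0$, where $j_0\geq1$. For $t\ge0$, let $\zeta(t)$ have the components
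$$u=\frac1{1+t},\qquad\cos t^j,\quad\sin t^j,\quad\cos(t\sin t^j),\quad\sin(t\sin t^j)\qquad(j\le j_0).$$
This curve is bounded, and $\zeta(0)$ is integral. Since $t=1/u-1$, we can write $\zeta'=V_0(\zeta)$ and $G(t)^2G(-t)^2=G_0(\zeta(t))$, where $V_0$ and $G_0$ are integer polynomials in the components and $1/u$. For large $K$, both $u^KG_0$ and $V:=u^KG_0V_0$ are polynomial.

The trajectory of $V$ from $\zeta(0)$ is $\zeta(t(s))$, where
$$t'=(1+t)^{-K}G(t)^2G(-t)^2,\qquad t(0)=0.$$
The right side is bounded. If $G$ has a real zero, $t(s)$ has a finite limit and the trajectory converges. Otherwise $t(s)\to\infty$, and the component $\sin t(s)$ does not converge.

Apply Theorem 3.1 with a ball $Z$ containing $[-1,1]^d$ in its interior and the starting point $(\zeta(0),\frac12)$. Admissible rational values of $N,M,k,\varepsilon$ can be computed from coefficient bounds. A decision procedure for convergence would therefore decide whether $G$ has a zero. □

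**Remark 3.1.** The iteration $x_{i+1}=x_i-t_i\varepsilon\xi(x_i)$ is Euler's method for $X$ with steps $h_i=t_i\varepsilon\tau_i\psi'(\tau_i)/|X(x_i)|^2$. Suppose that $0<t_*\le t_i\le1$ and that the iterates stay in $\operatorname{int}S$ and converge to $(\bar z,\bar\tau)$. Then $\xi(x_i)\to0$, so $\bar\tau=0$. Since $\tau_{i+1}=(1-h_i)\tau_i$, we get $\sum h_i=\infty$, and hence $V(\bar z)=0$. So the obstruction also affects the discrete method.

The constraint $\tau\ge0$ is inessential. For even $N$ and $k$, (3.6) defines a problem on $Z\times[-1,1]$ whose two halves are mirror images.

## 4. The Dichotomy

We begin with the convergent case. It rests on a direction in which finitely many functions satisfy a Łojasiewicz inequality at the same time.

**Lemma 4.1.** *Let $M\subset\mathbb R^n$ be a bounded semialgebraic analytic submanifold, and let $\bar x\notin M$. Let $f_1,\dots,f_r:M\to(0,\infty)$ be bounded, semialgebraic and analytic, with $f_i(x)\to0$ as $x\to\bar x$. Then there are $c>0$ and $\theta\in(0,1)$ such that, for every $x\in M$ near $\bar x$, some $v\in T_xM$ satisfies*
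$$|v|\le1\quad\text{and}\quad df_i(x)v\ge cf_i(x)^\theta\quad\text{for all }i.$$

*Proof.* We may assume $\bar x\in\operatorname{cl}M$. The graph $\Gamma$ of $(f_1,\dots,f_r)$ is open in its compact closure. By Proposition 2.1(a), this closure is the image of an analytic map $\pi=(\pi_0,\pi_1,\dots,\pi_r)$ on a compact manifold $\mathcal N$, where $\pi_0$ takes values in $\mathbb R^n$. Discard the components on which $\pi_1\cdots\pi_r\equiv0$, and apply Proposition 2.1(b) to this product. Keeping the notation, we have
$$\Gamma\subset\pi(\mathcal N)\subset\operatorname{cl}\Gamma.$$

Near a point of $\pi_0^{-1}(\bar x)$, each $\pi_i$ with $i\geq1$ divides a monomial. It is therefore a monomial $u^{\alpha_i}$ times a unit. Here $\alpha_i\ne0$, because $f_i\to0$ at $\bar x$.

Let $\pi(u)\in\Gamma$. Put $\omega_j:=\operatorname{sign}u_j$ and $m_i:=\min\{|u_j|\mid\alpha_{ij}>0\}>0$. In a sufficiently small chart, $\pi_i$ is at least a constant multiple of $m_i^{|\alpha_i|}$, and
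$$\frac{\partial_\omega\pi_i}{\pi_i}=\sum_{j:\,\alpha_{ij}>0}\frac{\alpha_{ij}}{|u_j|}+O(1)\ge\frac1{2m_i}\ge c\,\pi_i^{-1/|\alpha_i|}.$$
The curve $\pi(u+t\omega)$ stays in $\Gamma$ for small $t$, and $\partial_\omega\pi_0$ is bounded. So a fixed multiple of $\partial_\omega\pi_0$ serves as $v$.

Finitely many such charts cover the preimage under $\pi_0$ of a neighborhood of $\bar x$. Since $f_i\le1$ near $\bar x$, we may pass to a common exponent $\theta\in(0,1)$. □

In the next theorem only the value $F(\bar x)$ is finite. The nearby values may be infinite and nonconvex, and $F$ need not be Lipschitz.

**Theorem 4.1.** *Let Assumption 2.1 hold, let $C$ be polyhedral, and let $A=F(\bar x)$ be a finite antichain. Put $E(x):=\Delta(\bar x,x)$. Then there are $c>0$ and $\theta\in(0,1)$ with*
$$\kappa(x)\ge cE(x)^\theta\tag{4.1}$$
*for all $x\in S$ near $\bar x$ with $E(x)>0$.*

*Proof.* (a) Write $C=\{y\mid\ell_i(y)\ge0,\ i=1,\dots,r\}$ with $0<\ell_i\le1$ on $P$. Then
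$$\varphi_1(x)(p)=\min_{y\in F(x)}\max_i\frac{\ell_i(y-\hat y_l)}{\ell_i(p)},\qquad\varphi_2(x)(p)=\max_{y\in F(x)}\min_i\frac{\ell_i(y-\hat y_u)}{\ell_i(p)}.\tag{4.2}$$
For $x$ in a small ball $U$ around $\bar x$, every $y\in F(x)$ has a unique nearest point $a(y)\in A$. Since $A$ is a finite antichain, we can choose $U$ so that no other point of $A$ lies below $y$.

Let $\Omega:=\{x\in S\cap U\mid E(x)>0\}$. For $x\in\Omega$ and $y\in F(x)$ it follows that $a(y)+\delta(\bar x,x)e\le y$. By Lemma 2.1, there is $c'>0$ with
$$\ell_i(y-a(y))\ge c'E(x)\quad\text{for all }i.\tag{4.3}$$
The left side tends to $0$, uniformly in $y$, as $x\to\bar x$. Hence $E(x)\to0$. Note that $\bar x\notin\Omega$.

We prove (4.1) near $\bar x$ on every semialgebraic set $M\subset\Omega$, with constants depending on $M$, by induction on $\dim M$. For finite $M$ there is nothing to prove. In the inductive step we may split $M$ into finitely many pieces and remove semialgebraic subsets of smaller dimension. In particular, we may assume that $M$ is an analytic submanifold.

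(b) Let $O\subset M\times P$ be an open dense semialgebraic set on which $\varphi_1$ and $\varphi_2$ are analytic. After a removal, every fiber $O_x$ has a complement of measure zero in $P$. Put
$$D(x):=\operatorname{conv}\{\nabla_M\varphi_\nu(x)(p)\mid\nu\in\{1,2\},\ p\in O_x\}\subset T_xM,$$
where $\nabla_M$ is the gradient in $x$ along $M$. Let $\chi(x)$ be the element of least norm in $\operatorname{cl}D(x)$. The field $\chi$ is semialgebraic, and after another removal it is analytic. We claim that
$$\kappa(x)\ge|\chi(x)|.\tag{4.4}$$

Let $\chi(x)\neq0$, and let $\gamma:[0,t_0]\to M$ be a short integral curve of $-\chi$ from $x$. By Fubini's theorem, the set $\{t\mid(\gamma(t),p)\notin O\}$ has measure zero for almost every $p$. Since $\gamma$ is analytic and $O$ is semialgebraic, this set is a finite union of points and intervals. So it is finite for almost every $p$.

Every $w\in D(\gamma(t))$ satisfies $w\cdot\chi(\gamma(t))\ge|\chi(\gamma(t))|^2$. For almost every $p$ we obtain
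$$\varphi_\nu(x)(p)-\varphi_\nu(\gamma(t))(p)\ge\int_0^t|\chi(\gamma(s))|^2\,ds.$$
By continuity this holds for all $p\in P$. Letting $t\downarrow0$ gives (4.4).

(c) By Carathéodory's theorem and semialgebraic choice, there are $\nu_j(x)\in\{1,2\}$ and $p_j(x)\in O_x$, $j=0,\dots,n$, such that a convex combination of the vectors $\nabla_M\varphi_{\nu_j(x)}(x)(p_j(x))$ has norm at most $|\chi(x)|+E(x)$. Choose semialgebraically a point $y_j(x)\in F(x)$ at which the corresponding extremum in (4.2) is attained.

After splitting and removal, the $y_j$ are analytic, and $\nu_j$ and $a_j:=a(y_j(x))$ are constant. Apply Lemma 4.1 to the functions $\ell_i(y_j-a_j)$. In view of (4.3), for every $x\in M$ near $\bar x$ we get $v\in T_xM$ with $|v|\le1$ and
$$\ell_i(dy_j(x)v)\ge cE(x)^\theta\quad\text{for all }i,j.$$

Fix such an $x$, and put $p:=p_j(x)$. If $\nu_j=1$, then
$$\varphi_1(x')(p)\le\max_i\frac{\ell_i(y_j(x')-\hat y_l)}{\ell_i(p)}\quad\text{for all }x'\in M,$$
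with equality at $x'=x$. One-sided differentiation in the direction $-v$ gives $\nabla_M\varphi_1(x)(p)\cdot v\ge cE(x)^\theta$. If $\nu_j=2$, then (4.2) bounds $\varphi_2(x')(p)$ from below in the same way, and differentiation in the direction $v$ gives the same estimate.

Taking the convex combination, we get $|\chi(x)|+E(x)\ge cE(x)^\theta$. Since $\theta<1$ and $E(x)\to0$, this and (4.4) prove (4.1) with the constant $c/2$. □

For all other pairs $(A,C)$ we find an arc along which the function $H$ of Section 3 can be attached to $A$. Recall that $\operatorname{int}(A\pm C)=A\pm\operatorname{int}C$. Hence
$$g(y'-y)\ge0\tag{4.5}$$
whenever $y$ and $y'$ both lie in $\operatorname{bd}(A+C)$ or both lie in $\operatorname{bd}(A-C)$.

**Lemma 4.2.** *Let $C$ be as in Assumption 2.1, and let $A\subset\mathbb R^m$ be nonempty, compact and semialgebraic. Suppose that $C$ is not polyhedral or that $A$ is not a finite antichain. Then there is a semialgebraic $C^1$ arc $a:[0,r_0]\to\mathbb R^m$ with $a(0)\in A$ and*
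$$a(r)-a(r')\notin C,\qquad a'(r)\notin C\qquad(0<r'<r\le r_0),\tag{4.6}$$
*which is of one of the following types:*

*(I) it lies in $\operatorname{bd}(A+C)$;*

*(II) it lies in $\operatorname{bd}(A-C)$, and $a(0)\in A+\operatorname{int}C$.*

*Proof.* The first condition in (4.6) implies the second after a reduction of $r_0$. Indeed, the semialgebraic set $\{r\mid a'(r)\in C\}$ then contains no interval.

Next, suppose that $B$ is one of the two boundaries and that $B\setminus(y+C)$ accumulates at some $y\in A$. Curve selection gives an arc in $B$ with $a(0)=y$ and $g(y-a(r))>0$ for $r>0$. This function of $r$ tends to $0$, so it is strictly increasing near $0$. Since $g$ is increasing, (4.6) follows.

Let $A_0:=A\cap\operatorname{bd}(A+C)$. This is the nonempty compact set of weakly minimal points of $A$.

(a) Suppose that $(A+C)\setminus(y+C)$ accumulates at some $y\in A_0$. Move each point $w$ of this set to the boundary point
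$$w+e\min_{y'\in A}g(y'-w).$$
The new points remain outside $y+C$ and still accumulate at $y$. We obtain an arc of type (I).

(b) Otherwise $A+C$ agrees with $y+C$ near every $y\in A_0$. Each such $y$ is minimal in $A$, since the segment to a smaller point would lie in $A+C$ and leave $y+C$ at once. It follows that $y$ is isolated in $A_0$. Hence $A_0$ is a finite antichain.

If $C$ is not polyhedral, the extreme points of $\operatorname{cl}P$ form an infinite semialgebraic set, which contains an injective semialgebraic $C^1$ arc $b(r)$. For $y\in A_0$, the arc $a(r):=y+rb(r)$ lies in $\operatorname{bd}(A+C)$ for small $r$. Extremality of $b(r)$ gives (4.6).

If $C$ is polyhedral, then $A\ne A_0$ by hypothesis. So $A$ has a maximal point $y\in A+\operatorname{int}C$. As $m\ge2$, there is a vector $v$ not parallel to $e$. Move $w=y+rv$ to
$$w-e\min_{y'\in A}g(w-y')\in\operatorname{bd}(A-C).$$
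These points differ from $y$ and tend to $y$ as $r\downarrow0$. By maximality of $y$ they lie outside $y+C$. We obtain an arc of type (II). □

We can now prove the main result.

**Theorem 4.2.** *Let $C$ be as in Assumption 2.1, and let $A\subset\mathbb R^m$ be nonempty, compact and semialgebraic.*

*(a) Suppose that $C$ is polyhedral and $A$ is a finite antichain. Then, in every problem satisfying Assumption 2.1, every steep descent curve with limit value $A$ has finite length and converges. The same holds for every sequence in $S$ that has a cluster point with value $A$ and satisfies, for some $\sigma>0$,*
$$\kappa(x_i)>0,\qquad\Delta(x_{i+1},x_i)\ge\sigma\kappa(x_i)|x_{i+1}-x_i|.$$

*(b) In every other case, for every polynomial vector field $V$ and every closed ball $Z$, there are $\tau_0>0$ and a map on $Z\times[0,\tau_0]$ that simulates $V$ at $A$. In particular, some steep descent curve with limit value $A$ does not converge.*

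*Proof of (a).* Let $\bar x$ be a cluster point with $F(\bar x)=A$, and put $E(t):=\Delta(\bar x,\gamma(t))$. Continuity of $F$ gives $E\ge0$. By superadditivity and (2.2), $E$ is nonincreasing and $-E'\ge\sigma\kappa(\gamma)|\dot\gamma|$ almost everywhere.

If $E$ reaches $0$, then $\gamma$ is constant from that time on. Otherwise Theorem 4.1 gives a ball $U$ around $\bar x$ and $K>0$ with
$$|\dot\gamma|\le-K(E^{1-\theta})'$$
at almost all times at which $\gamma\in U$. By (4.3), we can choose $t_0$ such that $|\gamma(t_0)-\bar x|+KE(t_0)^{1-\theta}$ is smaller than the radius of $U$. Then $\gamma$ cannot leave $U$ after $t_0$, and its remaining length is at most $KE(t_0)^{1-\theta}$.

For sequences, argue in the same way with $E_i:=\Delta(\bar x,x_i)$ and
$$E_i^{1-\theta}-E_{i+1}^{1-\theta}\ge(1-\theta)E_i^{-\theta}(E_i-E_{i+1}).$$

*Proof of (b).* Take the arc of Lemma 4.2. In the steps below, $\tau_0$ is reduced finitely many times.

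*Step 1: the map.* Put $I(\tau):=[\tau/4,(J+2)\tau]$. By (4.6) and compactness, the infimum of
$$\frac{g(a(\rho')-a(\rho))}{\rho-\rho'}$$
over $\rho'<\rho$ in $I(\tau)$ is positive. It is semialgebraic in $\tau$, so it is at least $\tau^l$ for some integer $l\ge1$ and all small $\tau>0$.

Let $q:=l+2$ and $N>\max\{q,4J\}$, and take $H$ from (3.1). Define
$$f(x,\rho):=\rho^q+H(x,\rho),\qquad w(x,\rho):=a(\rho)+f(x,\rho)e.$$
Uniformly for $z\in Z$ and $\rho\in I(\tau)$, we have $0\le H=O(\tau^N)$ and $\partial_\rho H=O(\tau^{N-1})$. Hence $0\le\partial_\rho f\le\tau^l$ there. It follows that
$$g\big(w(x,\rho')-w(x,\rho)\big)\ge0\quad\text{for all }\rho,\rho'\in I(\tau).\tag{4.7}$$
Indeed, the left side equals $g(a(\rho')-a(\rho))+f(x,\rho')-f(x,\rho)$. For $\rho'\ge\rho$ use (4.5), and for $\rho'<\rho$ use the choice of $l$.

For type (I), put $\beta(\tau):=((J+1)\tau)^q$ and
$$F(x):=\big(A+\beta(\tau)e\big)\cup w(x,I(\tau))\cup\{a(0)+\Lambda\tau e\}.$$
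Here $\Lambda\ge1$ is so large that
$$w(x',\rho)+\psi(\tau)e\le a(0)+\Lambda\tau e\quad\text{whenever }\tau'\le\tau\text{ and }\rho\in I(\tau').\tag{4.8}$$
For type (II), put $\beta(\tau):=(\tau/2)^q$ and
$$F(x):=\big(A+\beta(\tau)e\big)\cup w(x,I(\tau)).$$
In this case $a(0)\in A+\operatorname{int}C$, so for small $\tau_0$
$$w(x,I(\tau))\subset A+\beta(\tau)e+C.\tag{4.9}$$

In both cases $F$ satisfies Assumption 2.1, $F(z,0)=A$, and $A\preccurlyeq_sF(x)$. For $\tau>0$ we have $A+\beta(\tau)e\not\subset A-C$. This gives (i) of Definition 3.1.

*Step 2: property (A).* Let $x'$ follow $x$ on a trajectory of $X$, and put $t:=\psi(\tau)-\psi(\tau')$. By Lemma 2.1 it suffices to show $F(x')+te\preccurlyeq_sF(x)$. By subdivision we may assume $(J+2)\tau'\ge(J+1)\tau$.

The functions $\beta-\psi$ and $\Lambda\tau-\psi$ are nondecreasing for small $\tau$. So the translate of $A$, and the extra point in type (I), move down by at least $te$. By (3.2), so do the points $w(\cdot,\rho)$ with $\rho\in I(\tau)\cap I(\tau')$. Two groups of points remain.

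- The points $w(x,\rho)$ with $\rho>(J+2)\tau'$ must lie in $F(x')+te+C$. This set contains $A+\beta(\tau)e+C$. For type (I), the claim follows from $a(\rho)\in A+C$ and $f(x,\rho)\ge\beta(\tau)$. For type (II), it follows from (4.9).
- The points $w(x',\rho)+te$ with $\rho<\tau/4$ must lie in $F(x)-C$. For type (I), this follows from (4.8). For type (II), it follows from $a(\rho)\in A-C$ and $f(x',\rho)+t\le(\tau/4)^q+O(\tau^N)\le\beta(\tau)$.

*Step 3: property (B).* Let $\tau>0$, let $x'$ be near $x$, and let $t:=\delta(x',x)\ge0$. Fix $j$, so that $j\tau\in I(\tau)\cap I(\tau')$, and put
$$D:=H(x,j\tau)-H(x',j\tau).$$
By Lemma 2.1 it suffices to prove $t\le D$.

For type (I), there is $y'\in F(x')$ with $y'+te\le w(x,j\tau)$. We have
$$f(x,j\tau)<\beta(\tau')\le\Lambda\tau'\quad\text{and}\quad a(j\tau)\notin A+\operatorname{int}C.$$
So $y'$ is neither in $A+\beta(\tau')e$ nor the extra point. Thus $y'=w(x',\rho)$ for some $\rho\in I(\tau')$, and
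$$w(x',\rho)-w(x',j\tau)\le(D-t)e.$$

For type (II), there is $y\in F(x)$ with $w(x',j\tau)+te\le y$. We have $f(x',j\tau)>\beta(\tau)$ and $a(j\tau)\notin A-\operatorname{int}C$. Thus $y=w(x,\rho)$ for some $\rho\in I(\tau)$, and
$$w(x,j\tau)-w(x,\rho)\le(D-t)e.$$

In both cases (4.7) gives $t\le D$. Proposition 3.1 now shows that $F$ simulates $V$ at $A$. The field $V(z)=(-z_2,z_1)$ yields a nonconvergent steep descent curve. □

For the relation $\preccurlyeq_l$ we define $\Delta$ with $\varphi_1$ alone, and for $\preccurlyeq_u$ with $\varphi_2$ alone. All other definitions carry over.

**Corollary 4.1.** *Let $C$ and $A$ be as in Theorem 4.2.*

*(a) For $\preccurlyeq_l$, the conclusion of Theorem 4.2(a) holds if $C$ is polyhedral and the weakly minimal points of $A$ form a finite antichain. Otherwise the conclusion of Theorem 4.2(b) holds.*

*(b) For $\preccurlyeq_u$, the conclusion of Theorem 4.2(b) always holds.*

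*Proof.* Lemma 2.1 and Proposition 3.1 hold for each relation separately, with the same proofs.

(a) The proof of Theorem 4.1 needs (4.3) only at minimizers for $\varphi_1$. These are weakly minimal in $F(x)$, so by continuity they approach $A_0$ as $x\to\bar x$. Since $A+C=A_0+C$, the proof works with $A_0$ in place of $A$.

In the remaining cases, the proof of Lemma 4.2 gives an arc of type (I). For this type, Step 3 uses only $\preccurlyeq_l$. Moreover, $F(x)\subset A+\operatorname{int}C$ for $\tau>0$, so these points are not minimal solutions.

(b) The last paragraph of the proof of Lemma 4.2 gives an arc in $\operatorname{bd}(A-C)$ with (4.6) at any maximal point of $A$, for any $C$. Use the construction for type (II). The condition $a(0)\in A+\operatorname{int}C$ was needed only for l-type inclusions, and Step 3 uses only $\preccurlyeq_u$. □

The sets constructed so far are infinite. We close with a polynomial problem with finite values, in which nonconvergence is caused by points that are minimal and dominated in turn.

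**Example 4.1.** Let $C=\mathbb R^2_+$. For $x\in\mathbb R^2$ with polar angle $\vartheta$, put $\tau:=|x|^2-1$, and let $S:=\{x\mid|\tau|\le\frac1{10}\}$. For $j=1,\dots,4$, with these indices taken modulo $4$, the functions
$$c_j:=|x|\cos(\vartheta-j\pi/2),\qquad s_j:=|x|\sin(\vartheta-j\pi/2)$$
are linear in $x$. Let $F(x)$ consist of the points
$$f^-:=\big(\tau^2,\tfrac52\tau^{12}\big),\qquad f^+:=(2+\tau^2,2+\tau^2),$$
$$f^j:=\big(1-\tau^2(3+s_j),\ \tau^{12}(3-c_j)\big),\quad j=1,\dots,4.$$
The minimal solutions form the unit circle, on which $F(x)=\{(0,0),(1,0),(2,2)\}$.

*Descent is possible for $\tau>0$.* All points lie below $f^+$, and $f^j\ge f^-$ if $c_j\le\frac12$. Along the spirals $\dot\tau=-\tau$, $\dot\vartheta=20$, the points $f^\pm$ decrease. If $c_j\ge\frac12$, then $\dot s_j\ge9.95$ and $|\dot c_j|\le21.05$, because $|x|\le1.05$. Hence
$$\dot f^j_1=\tau^2\big(2(3+s_j)-\dot s_j\big)\le-\tau^2,\qquad\dot f_2^j=-\tau^{12}\big(12(3-c_j)+\dot c_j\big)\le-\tau^{12}.\tag{4.10}$$
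So these spirals are descent curves that approach the circle.

*No descent curve in $\{\tau>0\}$ converges to a point of the circle.* The four open sectors $-\pi/4<\vartheta-j\pi/2<\pi/3$ cover $S$. In the $j$-th sector, for $\tau>0$, we have
$$c_j>\max\{\tfrac12,c_{j-1},c_{j+2}\}\quad\text{and}\quad s_j>s_{j+1}.$$
So none of the other five points lies below $f^j$. By continuity, $f^j$ is nonincreasing along every descent curve in this sector. A curve converging to a point of the circle would eventually stay in one sector. There $f_1^j$ would be smaller than $1$, nonincreasing and convergent to $1$, which is impossible.

*The same happens for Algorithm 1 of [4]*, with $e=(1,1)$ and any start with $0<\tau\le\frac1{10}$. Its direction $u$ is the negative of the element of least norm in the convex hull of the component gradients of the minimal points. An Armijo rule with step sizes at most $1$ decreases all these points.

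The point $f^-$ is always minimal, so $|u|\le|\nabla f_2^-|\le63\tau^{11}$. Hence $\tau$ decreases and stays positive. The spirals have speed less than $22$, so (4.10) gives $|u|\ge\tau^{12}/22$. The step sizes are bounded below because the gradients are Lipschitz. Thus $f_1^-$ drops by a fixed multiple of $|u|^2$ in each step, and $\tau\to0$. The sector argument now shows that the bounded sequence of iterates does not converge.

## Conclusion

For continuous semialgebraic set optimization with at least two criteria and the set less order relation, Łojasiewicz's theorem holds exactly for polyhedral cones and limit values that are finite antichains. At every other limit value, descent curves can be forced to follow any polynomial flow on a ball. This can happen even when all components of the vectorization are polynomials in the decision variable.

The examples have a continuum of solutions with the same value, which is the situation that the scalar theorem is designed to handle. They restrict methods that follow descent curves, as well as the two discrete methods considered above. They do not exclude convergent methods that take long steps or allow the set to increase temporarily.
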